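# Dual Coordinate Descent for SVMs at the Randomized Rate along Fixed Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that dual coordinate descent for support vector machines (SVMs) can attain the standard convergence guarantee of random sampling with an update order fixed independently of the data. For every sample size $m$ and every $\delta\in(0,1)$, we prove that there is a periodic order, of period $n=O((m/\delta)^9)$, with the following property. On every box-constrained convex quadratic program with positive definite Hessian, and from every feasible starting point, $r$ updates multiply the error by at most $\exp(-(1-\delta)\lambda(r-n)/m)$. Here $\lambda$ is the smallest eigenvalue of the Hessian normalized to unit diagonal. The periodic order is not explicit. However, the same asymptotic rate holds along every normal sequence, such as Champernowne's, after a delay that does not depend on the data. For singular Hessians, the guarantee extends to rates of up to order $\delta^3/m$ per pass. For SVMs with normalized kernels, we also show that an order of period $8m^3$ matches the duality gap guarantee of random sampling, up to logarithmic factors and $O(m^2\log(1/\epsilon))$ additional passes.

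## 1. Introduction

Dual coordinate descent is a standard method for training SVMs [6]. Allauzen, Cortes and Mohri [3] extended it to rational kernels by storing the weight vector as a weighted automaton. With that representation, one coordinate of the gradient is cheap to compute but the whole gradient is not. The next coordinate is therefore chosen without looking at the gradient, either sequentially or at random.

The guarantees for these two choices are far apart. Consider a normalized positive definite kernel matrix of size $m$, with extreme eigenvalues $\lambda$ and $\lambda_{\max}$. Random sampling reduces the expected error by a constant factor every $1/\lambda$ passes [7, 13]. For the sequential order, [3] builds on the work of Luo and Tseng [9] and gives $210\,m\lambda_{\max}^3/\lambda$ passes, after an unspecified delay. Global bounds for that order were later given in [18, 5], and the unconstrained case is studied in [17, 20].

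No analysis of the sequential order can close this gap. Sun and Ye [17] proved that it may need $\Omega(m^2/\lambda)$ passes, even without constraints, and asked whether some deterministic variant performs nearly as well as the randomized one. Xiao, Xiao and Sun [19] showed that two classical symmetrized variants do not.

This paper answers the question, up to an additive delay, in the presence of the box constraints of SVMs. Only the order of the updates is changed. We show that most words of a suitable polynomial length, used as update orders, achieve a fraction $1-\delta$ of the rate $\lambda$ on all positive definite problems and from all starting points simultaneously. In particular, the data may be chosen after the order is known. No nondegeneracy assumption is made, and the set of active constraints need not stabilize.

It follows that every *normal* sequence achieves the rate $\lambda$ asymptotically. Normal sequences are those that look random to finite automata [2, 15]. Thus finite-state randomness suffices for this guarantee, although the algorithm has infinitely many states.

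The constraints are the source of the difficulty. A union bound over instances, as in Adleman's theorem [1], does not apply to a continuum of problems and starting points. Rounding them once is not enough either. An update that meets a bound can increase the distance between two runs, so a long run might read more and more digits of its input, and those digits could describe the order.

We exclude this possibility with a volume inequality. In a suitable metric, the two linear pieces of an update have exactly the same effect on volumes. Under a random index, the squared volume of a parallelepiped of any dimension does not increase in expectation. All runs can then be followed by a small branching family of approximate runs. Bounding the number of orbits by the growth of volumes is the idea behind Ruelle's inequality [14] and the data-rate theorems of control theory [10].

Section 2 introduces the notation. Section 3 states and proves the main result. Section 4 obtains a much shorter period for the duality gap by a different argument. Section 5 describes the resulting algorithm for rational kernels.

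## 2. Preliminaries

Throughout, $m\ge2$, arithmetic is exact, $|\cdot|$ is the Euclidean norm and $e_i$ is the $i$th unit vector. We write $x_+=\max(x,0)$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A *pass* means $m$ updates.

### 2.1. Box-constrained problems

A *problem* consists of minimizing
$$F(\alpha)=\tfrac12\alpha^\top Q\alpha+b^\top\alpha\quad\text{s.t.}\quad l\le\alpha\le u,$$
where $Q\in\mathbb R^{m\times m}$ is positive semi-definite with positive diagonal. The bounds may be infinite, provided the minimum $F^*$ is attained. We write $\Delta(\alpha)=F(\alpha)-F^*$.

The dual of the SVM without offset is the case $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$, $b=-\mathbf 1$, $l=\mathbf 0$ and $u=C\mathbf 1$.

The update $T_i$ minimizes $F$ over coordinate $i$. It commutes with rescaling the coordinates, so we may and do assume that $Q_{ii}=1$. We denote by $\lambda\in[0,1]$ the smallest eigenvalue of this normalized matrix. The update replaces $\alpha_i$ with $p_i(x_i(\alpha))$, where
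$$x_i(\alpha)=\alpha_i-(Q\alpha)_i,\qquad p_i(x)=\min(\max(x-b_i,l_i),u_i).$$
The function $p_i$ is piecewise affine with slopes $0$ and $1$. Its *kinks* are $b_i+l_i$ and $b_i+u_i$.

A word $i_1i_2\cdots$ over $[1,m]$ and a feasible point $\alpha^0$ define the *run* $\alpha^t=T_{i_t}\alpha^{t-1}$. We write $\Delta_t=\Delta(\alpha^t)$. This sequence is non-increasing.

### 2.2. Gains and random sampling

Let $g=Q\alpha+b$ be the gradient and let $d_i=\alpha_i-(T_i\alpha)_i$. At a feasible point, $d_i$ has the sign of $g_i$ and $|d_i|\le|g_i|$. The *gain* of coordinate $i$ is therefore
$$G_i(\alpha)=F(\alpha)-F(T_i\alpha)=d_ig_i-\tfrac12d_i^2\ \ge\ \tfrac12d_i^2. \tag{1}$$
By the Cauchy–Schwarz inequality, every run of length $n$ satisfies
$$|\alpha^t-\alpha^n|^2\le2n(\Delta_t-\Delta_n). \tag{2}$$

Since the constraints are separable, the total gain is
$$G(\alpha)=\sum_iG_i(\alpha)=\max_{l\le\beta\le u}\ g^\top(\alpha-\beta)-\tfrac12|\alpha-\beta|^2. \tag{3}$$
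We call $\mu\ge0$ a *valid rate* if $G(\alpha)\ge\mu\Delta(\alpha)$ for all feasible $\alpha$ with $F(\alpha)\le F(\alpha^0)$. A uniformly random update has expected gain $G/m$, which gives the standard guarantee of random sampling:
$$\mathbb E\,\Delta_r\le e^{-\mu r/m}\Delta_0. \tag{4}$$

The rate $\lambda$ is always valid. Indeed, a minimizer $\alpha^*$ satisfies $g^\top(\alpha-\alpha^*)\ge\Delta(\alpha)+\frac\lambda2|\alpha-\alpha^*|^2$, and it suffices to take $\beta=\alpha+\lambda(\alpha^*-\alpha)$ in (3).

### 2.3. Normal sequences

An infinite word over $[1,m]$ is *normal* if, for every $n$, each word of length $n$ has limiting frequency $m^{-n}$ among its consecutive disjoint blocks of length $n$. This is equivalent to the usual definition with overlapping blocks [11]. An example is Champernowne's sequence [4], obtained by concatenating the base-$m$ expansions of $1,2,3,\ldots$ and adding one to each digit.

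## 3. Convergence Guarantees for Fixed Orders

Our main result shows that one word can serve for all problems at once.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. For every $m\ge2$ and $\delta\in(0,1)$, there is an integer $n=O((m/\delta)^9)$ such that at least a fraction $1-\delta$ of the words in $[1,m]^n$ have both properties below, simultaneously for all problems and all feasible starting points.*

*(a) For every valid rate $\mu\le\lambda+c\delta^3/m$, and in particular for $\mu=\lambda$,*
$$\Delta_n\le e^{-(1-\delta)\mu n/m}\,\Delta_0.$$

*(b) With no restriction on $Q$ beyond those of Section 2.1,*
$$\Delta_0-\Delta_n\ge(1-\delta)\,\frac nm\,\min_{0\le t<n}G(\alpha^t).$$

We call such words *good*. Since the starting point is arbitrary, a good word can be repeated. The resulting periodic order satisfies, for all $r$ and all $\mu$ as in (a),
$$\Delta_r\le e^{-(1-\delta)\mu(r-n)/m}\Delta_0 .$$
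If a valid rate exceeds $\lambda+c\delta^3/m$, part (a) applies with the latter value. Part (b) says that the average gain per update is nearly at least the smallest expected gain of a random update along the run. It yields sublinear guarantees, as in Section 4.

**Corollary 2.** *For every normal sequence over $[1,m]$ and every $\delta\in(0,1/3)$, there is an $r_0$, depending only on the sequence and on $\delta$, such that*
$$\Delta_r\le e^{-(1-3\delta)\mu r/m}\Delta_0$$
*for all $r\ge r_0$, all problems, all feasible starting points and all valid rates $\mu\le\lambda+c\delta^3/m$. In particular, $\limsup_r\Delta_r^{m/r}\le e^{-\lambda}$.*

**Proof.** For $r$ large enough, the first $r$ letters contain at least $(1-2\delta)r/n$ disjoint good words. Theorem 1(a) applies to each of them, and the other updates do not increase $\Delta$. □

The dependence on $\lambda$ is optimal up to a constant factor when $\lambda\le1/2$. In any order, some two indices receive at most $2r/m$ of the first $r$ updates in total. Let $Q$ be the identity except for the entry $1-\lambda$ between these two indices, and take $C=2$, so that the SVM solution is interior. Start near the solution, at a point whose gradient is supported on one of the two indices. Each update of either index multiplies $\Delta$ by $1$ or by $(1-\lambda)^2$, and the other updates do nothing. Hence $\Delta_r\ge(1-\lambda)^{4r/m}\Delta_0$.

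### 3.1. Volumes

The linear part of $T_i$ is one of the two matrices
$$J_i^0=I-e_ie_i^\top,\qquad J_i^1=I-e_ie_i^\top Q,$$
according to whether the slope of $p_i$ is $0$ or $1$. We use the norm $\|v\|^2=v^\top Mv$ with $M=I+Q$, and write $J^*$ for the adjoint of $J$ in that norm.

**Lemma 3.** *For both $J=J_i^0$ and $J=J_i^1$,*
$$J^\top MJ=M-e_ie_i^\top Q-Qe_ie_i^\top. \tag{5}$$
*Moreover, $\|J\|\le\sqrt2$, the map $T_i$ is $\sqrt2$-Lipschitz on $\mathbb R^m$, and $|x_i(v)|\le\sqrt2\|v\|$.*

**Proof.** Since $M_{ii}=2$, we have
$$\|v-\tau e_i\|^2=\|v\|^2-2\tau\big(v_i+(Qv)_i\big)+2\tau^2 .$$
Both $\tau=v_i$ and $\tau=(Qv)_i$ give $\|v\|^2-2v_i(Qv)_i$, which proves (5).

Next, $(Qv)_i^2\le Q_{ii}\,v^\top Qv$, so $v_i^2+(Qv)_i^2\le\|v\|^2$. The bounds on $J$ and $x_i$ follow. Finally, $T_i\alpha-T_i\beta$ is a convex combination of $J_i^0(\alpha-\beta)$ and $J_i^1(\alpha-\beta)$. □

**Lemma 4.** *Let $i_1,\ldots,i_L$ be independent and uniform, and let $J=J_{i_L}^{\theta_L}\cdots J_{i_1}^{\theta_1}$, where each $\theta_t\in\{0,1\}$ is an arbitrary function of $i_1,\ldots,i_t$. Then, for every $\rho>0$,*
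$$\mathbb E\det(I+\rho J^*J)\le\big(1+\rho e^{-\lambda L/m}\big)^m.$$

**Proof.** Let $X$ be an $m\times k$ matrix and let $P=X^\top MX$. By (5), replacing $X$ with $J_i^\theta X$ replaces $P$ with
$$P_i=P-v_iw_i^\top-w_iv_i^\top,\qquad v_i=X^\top e_i,\quad w_i=X^\top Qe_i,$$
whatever the value of $\theta$.

If $P$ is singular, then $X$ has rank less than $k$, and $P_i$ is singular too. Otherwise, the matrix determinant lemma and the Cauchy–Schwarz inequality give
$$\frac{\det P_i}{\det P}=(1-v_i^\top P^{-1}w_i)^2-(v_i^\top P^{-1}v_i)(w_i^\top P^{-1}w_i)\le1-2v_i^\top P^{-1}w_i .$$
Since $\lambda\le1$, we have $Q\succeq\frac\lambda2M$. Thus
$$\sum_iv_i^\top P^{-1}w_i=\operatorname{Tr}(P^{-1}X^\top QX)\ge k\lambda/2 .$$
In both cases, $\frac1m\sum_i\det P_i\le e^{-k\lambda/m}\det P$.

Apply this inequality $L$ times, starting from $k$ vectors of an $M$-orthonormal basis. In that basis, every principal minor of $J^*J$ of order $k$ has expectation at most $e^{-k\lambda L/m}$. Expanding $\det(I+\rho J^*J)$ in principal minors completes the proof. □

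### 3.2. A uniform sampling property

Let $c_1$ be a sufficiently large absolute constant, and let $L$ be the least positive integer with $L\ge c_1m(m+\ln L)/\delta^2$. Set
$$H=m+\ln L,\qquad N=mL^3,\qquad n=NL,\qquad A=4^L .$$
Then $L=O(m^2\delta^{-2}\ln(2/\delta))$. It follows that $n=O((m/\delta)^9)$ and that $m/L\ge c\delta^3/m$ for some absolute constant $c>0$. This is the constant of Theorem 1.

For $0\le j<N$, *block* $j$ consists of the updates $t\in(jL,(j+1)L]$. *Scales* for a run are integer powers of two $s_0\ge\cdots\ge s_N$ such that
$$s_j\le4e^{\lambda L/(2m)}s_{j+1},\qquad |\alpha^t-\alpha^n|\le s_j\quad\text{for all }t\in[jL,n]. \tag{6}$$
In particular, $s_j\le2^Ls_{j+1}$.

Block $j$ is *visible* if $G(\alpha^{t-1})\ge(s_j/A)^2$ for all its updates $t$. Its *share* is then
$$Y_j=\sum_{t\text{ in block }j}\frac{G_{i_t}(\alpha^{t-1})}{G(\alpha^{t-1})}.$$
For a problem chosen independently of the word, each term has conditional mean $1/m$. The next proposition shows that a problem chosen after the word cannot do much worse.

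**Proposition 5.** *With probability at least $1-\delta$ over a uniformly random word of length $n$, every run of every problem, with any scales, satisfies*
$$\sum_{j\text{ visible}}\Big(\frac Lm-Y_j\Big)_+\le\frac{\delta n}m .$$

**Proof.** The probability that some block misses some index is at most $Nme^{-L/m}\le L^4e^{-\sqrt L}\le\delta/2$. In Steps 1 to 4, we fix a word for which this does not happen, together with a problem, a run and scales. Step 5 is probabilistic.

*Step 1: rounding.* Translate and rescale the variables so that $\alpha^n=0$ and $s_0=1$. This preserves $Q$, visibility and shares. Now $l\le0\le u$, $s_j\ge2^{-n}$, and $|\alpha^t|\le s_j$ for $t\ge jL$. At those times, $|x_i(\alpha^t)|$ and $|(Q\alpha^t)_i|$ are at most $ms_j$.

Let $Z_j=\{i:|b_i|>3ms_j\}$ and $Z_{-1}=\emptyset$. These sets increase with $j$. If $i\in Z_j$, then from time $jL$ on, $g_i$ has the sign of $b_i$, and $|g_i|>2ms_j$ exceeds the length of every step. The first update of $i$ in block $j$ therefore puts it at a bound, where it stays with $G_i=0$.

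Call block $j$ *transitional* if $Z_j\ne Z_{j-1}$. There are at most $m$ such blocks. Throughout any other block $j$, we have $G_i=0$ for all $i\in Z_j$.

Let $\epsilon=A^{-3L^2-4}$. We round the problem as follows.

- Replace $Q$ with a positive semi-definite matrix $\tilde Q$ of unit diagonal that is entrywise within $\epsilon$ of $Q$. It is taken from a fixed set of at most $(3/\epsilon)^{m^2}$ matrices. Its smallest eigenvalue satisfies $\tilde\lambda\ge\lambda-m\epsilon$.
- Clip each entry of $b$, $l$ and $u$ to $[-5m,5m]$. Round each resulting number $v$, without reversing its sign, with error at most $\epsilon(|v|+2^{-n})$. Zero and a fixed geometric grid of $e^{O(L^3)}$ values suffice.

Tildes refer to the rounded problem. For the rest of the proof, $\|\cdot\|$ and $J_i^\theta$ are those of $\tilde Q$.

Consider a point of the run in block $j$. If $i\notin Z_j$, then $|x_i-b_i|\le4ms_j$. Clipping the parameters thus has no effect, and rounding changes $g_i$ and $d_i$ by $O(m\epsilon s_j)$. If $i\in Z_j$ is updated, the true update returns a bound of magnitude at most $s_j$, and the rounded update returns the rounding of that bound. Hence, for every update $t$ in block $j$,
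$$\|\alpha^t-\tilde T_{i_t}\alpha^{t-1}\|=O(m\epsilon s_j)\le A\epsilon s_j . \tag{7}$$

*Step 2: a margin around the kinks.* Consider the $L^2$ resolutions $\sigma=A^{-3k-3}$, for $k\in[1,L^2]$. Each satisfies $A\epsilon\le\sigma\le A^{-6}$. An update $t$ in block $j$ is *ambiguous* for $\sigma$ if some kink $z$ of $\tilde p_{i_t}$ satisfies
$$\sigma s_j<|\tilde x_{i_t}(\alpha^{t-1})-z|\le2A^2\sigma s_j .$$
These intervals are disjoint for distinct resolutions, so each update is ambiguous for at most two of them.

We fix a resolution $\sigma$ with at most $2n/L^2$ ambiguous updates. Let $\mathcal A$ be the set of blocks containing one. Then $|\mathcal A|\le2N/L$.

Put $h_j=A\sigma s_j$, and let $\mathcal N_j$ be a maximal $h_j$-separated subset of $(\mathbb R^m,\|\cdot\|)$, chosen as a function of $\tilde Q$ and $h_j$ only. Choose $\gamma_j\in\mathcal N_j$ with $\|\gamma_j-\alpha^{jL}\|\le h_j$.

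The *model* of the run consists of the rounded problem, $\sigma$, the scales, the sets $Z_j$, the set $\mathcal A$ and the point $\gamma_0$. As the word, the problem, the run and the scales vary, the logarithm of the number of models that can arise is
$$O\big(m^2L^3+N\ln L+m\ln N\big)=O(NH). \tag{8}$$
By (6), every model satisfies $(s_j/s_{j+1})^2\le17e^{\tilde\lambda L/m}$.

*Step 3: simulating a block.* Given a model and any point $\gamma\in\mathcal N_j$, we simulate block $j$ from $\beta^{jL}=\gamma$. At update $t$, let $i=i_t$ and $x=\tilde x_i(\beta^{t-1})$.

- If a kink $z$ of $\tilde p_i$ is within $A^2\sigma s_j$ of $x$, set coordinate $i$ to $\tilde p_i(z)$ and put $\theta_t=0$. If both kinks qualify, use the smaller.
- Otherwise, set coordinate $i$ to $\tilde p_i(x)$, and let $\theta_t$ be the slope of $\tilde p_i$ at $x$.

Let $\beta$ be the final point and let $J$ be the product of the matrices $J_{i_t}^{\theta_t}$ over the block. Write $B(h)$ for the ball of radius $h$ about the origin. The *successors* of $\gamma$ are the points of $\mathcal N_{j+1}$ in
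$$\begin{cases}\beta+JB(h_j)+B(2h_{j+1})&\text{if }j\notin\mathcal A,\\ \beta+B((A^2+1)h_{j+1})&\text{if }j\in\mathcal A.\end{cases}$$

We claim that $\gamma_{j+1}$ is a successor of $\gamma_j$. Run the simulation from $\gamma_j$ and put $v^t=\alpha^t-\beta^t$.

Suppose first that $j\notin\mathcal A$. We show by induction on $t$ that
$$v^t=J_{i_t}^{\theta_t}v^{t-1}+\xi^t,\qquad\|\xi^t\|\le3\sigma s_j,\qquad\|v^t\|\le\tfrac12A^2\sigma s_j . \tag{9}$$
The last bound holds at time $jL$. If it holds at time $t-1$, then by Lemma 3 the true argument $x'=\tilde x_i(\alpha^{t-1})$ is within $A^2\sigma s_j$ of $x$.

If the simulation uses a kink $z$, then $|x'-z|\le2A^2\sigma s_j$. Since the update is not ambiguous, in fact $|x'-z|\le\sigma s_j$, and so $|\tilde p_i(x')-\tilde p_i(z)|\le\sigma s_j$. If the simulation uses no kink, then $\tilde p_i$ is affine between $x$ and $x'$. In both cases, (7) and $\|e_i\|=\sqrt2$ give the recurrence in (9) and the bound on $\xi^t$.

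By Lemma 3, the accumulated contribution of the terms $\xi^t$ has norm at most $8\cdot2^{L/2}\sigma s_j$. Thus $\|v^t\|\le2^{L/2}(A+8)\sigma s_j$, which completes the induction. The accumulated contribution is also at most $h_{j+1}$, because $s_j\le2^Ls_{j+1}$. Hence $\alpha^{(j+1)L}\in\beta+JB(h_j)+B(h_{j+1})$, and the claim follows in this case.

Suppose now that $j\in\mathcal A$. A simulated update differs from $\tilde T_i$ by at most $\sqrt2A^2\sigma s_j$. Lemma 3 and (7) give
$$\|v^t\|\le\sqrt2\,\|v^{t-1}\|+2A^2\sigma s_j .$$
At the end of the block, $\|v^t\|\le6\cdot2^{L/2}A^2\sigma s_j\le A^2h_{j+1}$. This proves the claim.

*Step 4: simulated shares.* At a simulated point of block $j$, give each index $i\notin Z_j$ the weight $(\tilde d_i\tilde g_i-\frac12\tilde d_i^2)_+$, and each $i\in Z_j$ the weight zero. Normalize the weights to a probability vector $\pi$, taken to be uniform if they all vanish. Define
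$$\hat Y_j(\gamma)=\sum_{t\text{ in block }j}\pi_{i_t}(\beta^{t-1}).$$

Suppose that block $j$ is visible, not transitional and not in $\mathcal A$, and that $\gamma=\gamma_j$. For $i\notin Z_j$, the true values $g_i$ and $d_i$ are $O(ms_j)$. By Step 1 and (9), the simulated values differ from them by $O(A^2\sigma s_j)$. Each weight therefore differs from $G_i$ by $O(mA^{-4}s_j^2)$.

Since $G\ge A^{-2}s_j^2$, we obtain $|\pi_i-G_i/G|=O(m^2A^{-2})\le1/L$. For such blocks,
$$|\hat Y_j(\gamma_j)-Y_j|\le1. \tag{10}$$

*Step 5: counting.* Now fix a model and a point $\gamma\in\mathcal N_j$, and let the letters of block $j$ be independent and uniform. Let $\nu$ be the number of successors of $\gamma$. The open balls of radius $h_{j+1}/2$ about the successors are disjoint. For $j\in\mathcal A$, comparing volumes gives $\nu\le(2A^2+3)^m\le A^{3m}$.

For $j\notin\mathcal A$, these balls lie in a translate of $JB(h_j)+B(\frac52h_{j+1})$. That set is contained in the ellipsoid whose squared semi-axes are the eigenvalues of $2(h_j^2JJ^*+\frac{25}4h_{j+1}^2I)$, as one sees by comparing support functions. Hence
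$$\nu^2\le64^m\det\big(I+(s_j/s_{j+1})^2J^*J\big).$$
Lemma 4 gives $\mathbb E\,\nu^2\le(64\cdot18)^m$.

Let $\eta=\sqrt{mH/L}$. Each term of $\hat Y_j(\gamma)$ lies in $[0,1]$ and has conditional mean $1/m$. Since $e^{-\eta x}\le1-\eta x+\eta^2x/2$ on $[0,1]$,
$$\mathbb E\,e^{\eta(L/m-\hat Y_j(\gamma))_+}\le1+e^{\eta^2L/(2m)}=1+e^{H/2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\nu\,e^{\frac\eta2(L/m-\hat Y_j(\gamma))_+}\Big]\le\begin{cases}e^{O(H)}&\text{if }j\notin\mathcal A,\\A^{3m}e^{O(H)}&\text{if }j\in\mathcal A.\end{cases} \tag{11}$$

A *path* of a model is a sequence $\gamma_0,\ldots,\gamma_N$ that starts at the model's initial point and in which each point is a successor of the previous one. For a uniformly random word, define
$$\Sigma=\sum_{\text{models}}\ \sum_{\text{paths}}\exp\Big(\frac\eta2\sum_{j<N}\big(L/m-\hat Y_j(\gamma_j)\big)_+\Big).$$
The partial paths ending at level $j$, and their weights, depend only on the blocks before $j$. We may therefore apply (11) one block at a time. Using (8) and $A^{3m|\mathcal A|}\le4^{6mN}$, we get $\mathbb E\,\Sigma\le e^{O(NH)}$.

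By Markov's inequality, $\Sigma\le e^{O(NH)}$ with probability at least $1-e^{-N}\ge1-\delta/2$. In that event, every path of every model satisfies
$$\sum_j\big(L/m-\hat Y_j(\gamma_j)\big)_+=O(NH/\eta)=O(\eta n/m).$$

By Step 3, this applies to the path of any run. By (10), passing to the true shares costs at most $1$ for each visible block that is neither transitional nor in $\mathcal A$. It costs at most $L/m$ for each of the at most $m+2N/L$ other visible blocks. The total additional cost is $O(N)=O(\eta n/m)$. Since $\eta\le\delta/\sqrt{c_1}$, the proposition follows for $c_1$ large enough. □

### 3.3. From shares to convergence rates

It remains to choose the scales.

**Proof of Theorem 1.** Fix a word with the property of Proposition 5.

For (b), let $\tau=\min_{t<n}G(\alpha^t)$. We may assume that $\tau>0$ and that $\Delta_0-\Delta_n\le n\tau/m$. By (2), we can take every $s_j$ equal to the least power of two that is at least $n\sqrt\tau$. All blocks are visible because $2n\le A$. Therefore
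$$\Delta_0-\Delta_n\ge\tau\sum_jY_j\ge(1-\delta)\tau n/m .$$

For (a), we may assume that $\mu>0$, $\Delta_0>0$ and $\Delta_n\ge e^{-\mu n/m}\Delta_0$. By the choice of $c$, we have $\mu\le\lambda+m/L\le2$. Define
$$\Lambda_0=\Delta_0,\qquad\Lambda_{j+1}=\max\big(\Delta_{(j+1)L},\,e^{-\mu L/m}\Lambda_j\big).$$
This sequence is non-increasing and satisfies $\Lambda_j\ge\Delta_{jL}$.

For $t\ge jL$, we have $\Delta_t-\Delta_n\le n\mu\Lambda_j$. This is clear if $\mu\ge1/n$. Otherwise,
$$\Delta_0-\Delta_n\le\frac{\mu n}m\Delta_0\le\frac{\mu n}m\,e^{1/m}\Lambda_j\le n\mu\Lambda_j .$$
Let $s_j$ be the least power of two that is at least $n\sqrt{2\mu\Lambda_j}$. The second condition of (6) follows from (2). The first holds because
$$s_j/s_{j+1}\le2e^{\mu L/(2m)}\le2\sqrt e\,e^{\lambda L/(2m)}.$$

If block $j$ is not visible, then for one of its updates $t$,
$$\mu\Delta_{t-1}\le G(\alpha^{t-1})<8n^2\mu\Lambda_j/A^2\le\mu e^{-\mu L/m}\Lambda_j .$$
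Hence $\Lambda_{j+1}=e^{-\mu L/m}\Lambda_j$.

If block $j$ is visible, the inequality $G\ge\mu\Delta$ shows that each of its updates multiplies $\Delta$ by at most $1-\mu G_{i_t}/G$. Hence $\Delta_{(j+1)L}\le e^{-\mu Y_j}\Lambda_j$, and
$$\Lambda_{j+1}\le\exp\big(-\mu L/m+\mu(L/m-Y_j)_+\big)\Lambda_j .$$

Multiplying over all blocks and applying Proposition 5 gives $\Delta_n\le\Lambda_N\le e^{-(1-\delta)\mu n/m}\Delta_0$. □

## 4. A Shorter Period for the Duality Gap

This section concerns SVMs with a normalized kernel, whose matrix may be singular. The duality gap at a feasible point is
$$\operatorname{gap}(\alpha)=\sum_i\max\big(\alpha_ig_i,(\alpha_i-C)g_i\big).$$
It bounds both the primal and the dual error, and it equals $mC$ at $\alpha=0$. Random sampling reaches an expected gap of $\epsilon mC$ in $O(C/\epsilon)$ passes, up to lower-order terms [16].

**Theorem 6.** *For every $m\ge2$, there is an order of period $8m^3$ with the following property. For every SVM with a normalized kernel on $m$ points, every $C>0$ and every $\epsilon\in(0,1/2]$, the run from $\alpha^0=0$ meets a point of duality gap at most $\epsilon mC$ within*
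$$O\big((C/\epsilon)\log^4m+m^2\log(1/\epsilon)\big)$$
*passes.*

The proof is a compression argument in the manner of Littlestone and Warmuth [8], with the mistake counting of the perceptron [12]. In this section, $n=8m^3$ and $W=\lceil m\ln(8nm)\rceil$, so that $W\le n/4$. We write $r_t=|\alpha^t-\alpha^{t-1}|$ and $S=\sum_{t\le n}r_t$.

**Lemma 7.** *There is a word of length $n$ in which any $W$ consecutive letters contain every index, and such that every run with $S>0$ satisfies, for all $\tau\ge S/n$,*
$$\#\{(i,t):0\le t<n,\ |d_i(\alpha^t)|>7\tau\}=O\big(m(m^2+S/\tau)\log m\big).$$

**Proof.** We first show that, for any word, run and $\tau$, a string of $O((m^2+S/\tau)\log m)$ bits determines sets $V_1,\ldots,V_n$ with
$$\{i:|d_i(\alpha^{t-1})|>7\tau\}\subseteq V_t\subseteq\{i:|d_i(\alpha^{t-1})|>\tau\}. \tag{12}$$
The decoder is not given the word. Choose units in which $\tau=1$, so that $S\le n$. Observe that $d_i$ is the median of $\alpha_i-C$, $g_i$ and $\alpha_i$.

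To track $\alpha^t-\alpha^0$, maintain an integer vector. Whenever one of its coordinates is in error by more than $1$, correct it by $1$. An update increases the $\ell_1$ error by at most $r_t$ and a correction decreases it by $1$. There are thus at most $S$ corrections.

To track the gradient, let $\phi_1,\ldots,\phi_m$ be unit vectors with Gram matrix $Q$. Maintain a signed sum $w$ of these vectors, initially zero, and put $v=\sum_i(\alpha_i-\alpha_i^0)\phi_i-w$. Split each update into pieces of length at most $1$. After each piece, as long as $|\phi_i^\top v|>1$ for some $i$, add $\operatorname{sign}(\phi_i^\top v)\phi_i$ to $w$. A piece increases $|v|^2$ by at most three times its length, and a correction decreases it by at least $1$. There are thus at most $3S$ corrections.

The string records:

- the time, index and sign of each correction;
- the entries of $Q$, to within $1/(3n)$;
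- the initial values of $\alpha_i-C$, $g_i$ and $\alpha_i$, clipped to $[-n-10,n+10]$ and rounded to integers.

Each of the last quantities moves by at most $n$ during the run. Clipping its initial value therefore does not affect its later values clipped to $[-10,10]$. The decoder can thus compute $d_i(\alpha^{t-1})$, clipped to $[-10,10]$, with error at most $3$. The indices whose estimate exceeds $4$ in absolute value form a set $V_t$ satisfying (12).

Now draw the word uniformly at random. For a fixed string of length $k$, let $E=\frac1m\sum_t|V_t|$ and let $X$ be the number of times $t$ with $i_t\in V_t$. Chernoff's bound gives $\Pr[X\le E/2]\le e^{-E/8}$. Hence $E\le2X+8(k+3)$ holds for all strings, except with probability at most $\sum_k2^ke^{-k-3}<1/4$. The condition on $W$ fails with probability at most $nme^{-W/m}\le1/8$.

Fix a word for which both conditions hold. For the string describing a run, $i_t\in V_t$ implies $r_t>\tau$, so $X\le S/\tau$. The lemma now follows from (12). □

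**Proof of Theorem 6.** Repeat the word of Lemma 7. Consider one period, during which $F$ decreases by $D$. If $S=0$, the current point is optimal. Otherwise, (1) gives $S\le\sqrt{2nD}$.

For $W\le t<n$, put $R_t=r_{t-W+1}+\cdots+r_t$. Each $d_i$ was zero just after the last update of $i$. Since then, $\alpha_i$ has not changed and $g_i$ has changed by at most $R_t$. Therefore $d_i(\alpha^t)\ne0$ implies $|d_i|\le|g_i|\le R_t$.

The $i$th term of the gap vanishes when $d_i=0$. Otherwise, it is the product of $|g_i|$ and a distance to a bound, and the smaller of these two factors is $|d_i|$. Thus
$$\operatorname{gap}(\alpha^t)\le(C+R_t)\sum_i|d_i(\alpha^t)|. \tag{13}$$

Since $\sum_tR_t\le WS$, at least $n/2$ times $t\in[W,n)$ satisfy $R_t\le4WS/n$. Summing over these times and integrating the bound of Lemma 7,
$$\sum_t\sum_i|d_i(\alpha^t)|\le7mS+O(m\log m)\int_{S/n}^{4WS/n}\Big(m^2+\frac S\tau\Big)d\tau=O(mS\log^2m).$$
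At one of these times, $\sum_i|d_i|=O(\sqrt{D/m}\,\log^2m)$ and $R_t=O(\sqrt{D/m}\,\log m)$. By (13), the gap at that time is $O(C\sqrt{D/m}\,\log^2m+D)$.

Let $\zeta mC$ be the smallest gap in the period. We have shown that
$$\frac D{mC}=\Omega\Big(\min\Big(\zeta,\frac{m^2\zeta^2}{C\log^4m}\Big)\Big). \tag{14}$$

Suppose that $\Delta\le2xmC$ at the start of a period. By (14), a period with $\zeta\le x$ occurs within $O(1+C\log^4m/(m^2x))$ periods, and at its end $\Delta\le xmC$. Initially, $\Delta\le mC$. Summing over $x=1/2,1/4,\ldots$ down to the first value at most $\epsilon$, with $8m^2$ passes per period, proves the theorem. □

The factor $\log^4m$ can be removed at the price of a longer period. Moving from $\alpha$ toward a maximizer of $g^\top(\alpha-\beta)$ in (3) gives $G\ge\frac12\min(\operatorname{gap},\operatorname{gap}^2/(mC^2))$. Theorem 1(b) with $\delta=1/2$, followed by the same halving argument, then gives $O(C/\epsilon+m^8\log(1/\epsilon))$ passes.

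## 5. Implementation with Rational Kernels

For a rational kernel $\mathbf T\circ\mathbf T^{-1}$, the algorithm of [3] represents the signed features of example $i$ by a weighted automaton $\mathbf\Phi_i'$ and the weight vector by an automaton $\mathbf W'$. It obtains $g_i$ as $\mathrm D(\mathbf\Phi_i'\circ\mathbf W')-1$, where $\mathrm D$ sums the weights of the accepting paths. Figure 1 gives this algorithm with the sequential loop replaced by Champernowne's sequence. In the figure, $Q$ need not be normalized.

```
SVMNormalOrder(Φ'_1, ..., Φ'_m)
1  α ← 0;  W' ← 0
2  for k = 1, 2, 3, ... do
3    for each digit a of k in base m, from left to right, do
4      i ← a + 1
5      g ← D(Φ'_i ∘ W') − 1
6      α'_i ← min(max(α_i − g/Q_ii, 0), C)
7      W' ← W' + (α'_i − α_i) Φ'_i
8      α_i ← α'_i
```

Fig. 1. Coordinate descent for rational kernels along a normal sequence.

The only additional data structure is a counter. Every index has limiting frequency $1/m$, so the asymptotic number of automata operations per pass is unchanged. Corollary 2 applies to this algorithm. Table 1 summarizes the guarantees.

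Table 1. Passes needed to multiply the error by $\epsilon$, for a normalized positive definite kernel matrix.

| Order | Passes |
|---|---|
| sequential, bound of [3] | $210\,m\lambda_{\max}^3\lambda^{-1}\ln(1/\epsilon)$, after a delay depending on the data |
| sequential, worst case [17] | $\Omega(m^2\lambda^{-1}\ln(1/\epsilon))$ |
| random, in expectation, by (4) | $\lambda^{-1}\ln(1/\epsilon)$ |
| periodic, Theorem 1 | $(1-\delta)^{-1}\lambda^{-1}\ln(1/\epsilon)+O(m^8/\delta^9)$ |
| normal, Corollary 2 | $(1-3\delta)^{-1}\lambda^{-1}\ln(1/\epsilon)$, plus a delay independent of the data |

## 6. Conclusion

For positive definite kernel matrices, the standard linear rate of randomized dual coordinate descent is attained along fixed sequences, despite the box constraints. A fraction $1-\delta$ of that rate is attained with a polynomial period, and the full rate is attained asymptotically by every normal sequence.

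Three questions remain open. Our periods are too long for practical use, and we do not know the best exponent. The words of polynomial length come from a probabilistic argument, and we prove no polynomial bound on the delay of an explicit sequence. Finally, we do not know whether Theorem 1(a) holds for valid rates above $\lambda+c\delta^3/m$.
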